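\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\newcommand{\htt}{\widehat t}
\newcommand{\toD}{\overset{d}{\longrightarrow}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Early Breakdown of P-values in Logistic Regression\\ Is Joint, Not Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P-values in logistic regression rest on a normal approximation to the maximum likelihood estimator, and it is important to know how many covariates this approximation tolerates. The main theorem of Fan, Demirkaya and Lv states that under the global null, with a uniform orthonormal or Gaussian design, the standardized coordinates of the estimator are no longer asymptotically standard normal when the dimension $p$ is of order $n^{2/3}$. We show that this statement is false: for these designs the coordinates are asymptotically standard normal if and only if $p=o(n)$. What fails at $n^{2/3}$ is the normal approximation to the whole vector. We prove this corrected theorem for every design of full rank, using one deterministic inequality and a variance bound. For the two original designs we also show that the exponent $2/3$ is sharp and find the limiting error.
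\end{abstract}

\section{Introduction}\label{sec:intro}

The significance of a covariate in a regression model is usually judged by comparing its standardized coefficient with the normal distribution. The classical justification keeps the number of covariates $p$ fixed while the sample size $n$ grows. For least squares, normality persists as long as the leverages tend to zero \cite{Huber}, which allows $p=o(n)$. One would like to know whether a nonlinear model forces a smaller range.

Fan, Demirkaya and Lv \cite{FDL} studied this question for logistic regression. Given an $n\times p$ design matrix $X$, the responses $y_i\in\{0,1\}$ are independent with
\[
P(y_i=1\mid X)=\frac{e^{\theta_i}}{1+e^{\theta_i}},\qquad \theta=X\beta_0 .
\]
Under the global null $\beta_0=0$ the Fisher information is $A_n=X^TX/4$. Writing $\hb$ for the maximum likelihood estimator (MLE), the conventional p-value for covariate $j$ relies on the limit
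\begin{equation}\label{eq:marg}
T_j:=(A_n^{-1})_{jj}^{-1/2}\,\hb_j\toD N(0,1).
\end{equation}
Their main result \cite[Theorems 2 and 3]{FDL} asserts that \eqref{eq:marg} fails when $p\asymp n^{2/3}$, both when $n^{-1/2}X$ is uniform on the Stiefel manifold of $n\times p$ orthonormal matrices and when the rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ nonsingular.

Our goal was a simpler proof of that result. \emph{It cannot be proved as stated, because it is false.} Theorem \ref{thm:valid} shows that for both designs \eqref{eq:marg} holds whenever $p=o(n)$. At $p\asymp n^{2/3}$ it even holds conditionally on $X$ and uniformly in $j$.

There is nevertheless a breakdown at $n^{2/3}$. Partway through its proof by contradiction, \cite{FDL} replaces \eqref{eq:marg} by the stronger hypothesis that the whole vector $A_n^{1/2}\hb$ may be treated as $N(0,I_p)$. Theorem \ref{thm:joint} shows that this joint approximation does fail from $p\asymp n^{2/3}$ onward. We regard it as the correct form of their theorem. Its proof consists of inequality \eqref{eq:key} and the short Section \ref{app:joint}. It needs no symmetry of the design, no consistency of the MLE and no remainder estimate. Theorem \ref{thm:sharp} shows that both thresholds are exact.

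Several earlier works are close to ours. The scale $p^{3/2}/n$ appears in Portnoy's sufficient condition for the chi-square approximation to the likelihood ratio \cite{Portnoy}, and \cite{FDL} correctly identified it as the size of the nonlinear term in the score equation. Chardon, Pathak and Zhivotovskiy \cite[Section 4.3]{CPZ} proved that for Gaussian design under the global null, the full likelihood ratio statistic is approximately $\chi^2_p$ exactly when $p^{3/2}/n\to0$. Naumov et al.\ \cite[Proposition 4.5]{NSSU} made that criterion quantitative. Our Theorems \ref{thm:joint} and \ref{thm:sharp}(a) are counterparts for the law of the MLE. Moreover, \cite[Proposition 2.2]{CPZ} bounds the likelihood ratio statistic below by the score statistic for every design, and uses the moments \eqref{eq:S} below. Inequality \eqref{eq:key} is an analogue for the Wald statistic that keeps a quartic term.

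For Gaussian design with $p/n\to\kappa\in(0,1/2)$, Sur, Chen and Cand\`es \cite{SCC} found the limit law of $\hb_j$ by approximate message passing; see \cite{ZSC} for general covariances and signals. We borrow their passage from the norm of the MLE to a coordinate \cite[Corollary 1]{SCC}, which rests on the spherical symmetry also noted in \cite{FDL}. Existence and risk bounds that are sharp up to constants are given in \cite{CLM}. A general normality theorem for $p=o(n)$ was stated in \cite{LD}, but its proof was disputed in \cite{Zhang}. Our proofs use none of these results.

Section \ref{sec:marg} treats individual p-values and Section \ref{sec:joint} the joint breakdown. Section \ref{sec:num} evaluates the limits numerically, and Section \ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Characterizations of individual p-values}\label{sec:marg}

Throughout, the global null holds, $p=p_n\to\infty$, and $X$ has rank $p\le n$ almost surely. Scalar functions act on vectors componentwise, and $\|\cdot\|$ is the Euclidean norm.

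\subsection{The score equation and a technical condition}

The vector $\eps=2y-1$ consists of independent fair signs and is independent of $X$. Let $L$ be the column space of $X$ and $H$ the orthogonal projection onto $L$, and put
\[
s=H\eps,\qquad S=\|s\|^2=\eps^TH\eps .
\]
Thus $S$ is the score statistic. Given $X$, it has mean $\operatorname{tr}H=p$ and variance $2\sum_{i\ne k}H_{ik}^2\le 2p$. Hence
\begin{equation}\label{eq:S}
ES=p,\qquad \operatorname{var}S\le 2p,\qquad S/p\to1\ \text{ in probability}.
\end{equation}

The log-likelihood is strictly concave, and $e^\theta/(1+e^\theta)=\{1+\tanh(\theta/2)\}/2$. In the variable $t=X\beta/2$ the score equation is therefore $X^T(\eps-\tanh t)=0$, that is,
\begin{equation}\label{eq:score}
H\tanh t=s,\qquad t\in L .
\end{equation}
The MLE exists exactly when \eqref{eq:score} has a solution. The solution $\htt=X\hb/2$ is then unique and depends only on $(L,\eps)$. The columns of $U=X(X^TX)^{-1/2}$ form an orthonormal basis of $L$, and
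\begin{equation}\label{eq:Z}
Z:=A_n^{1/2}\hb=U^T\htt,\qquad W:=\|Z\|^2=\|\htt\|^2,\qquad T_j=a_j^TZ,
\end{equation}
where $a_j=A_n^{-1/2}e_j/\|A_n^{-1/2}e_j\|$ and $e_j$ is the $j$th coordinate vector. Here $W$ is the Wald statistic based on $A_n$. If the MLE does not exist, we set $W=T_j=\infty$ and regard $Z$ as lying outside $\R^p$.

\begin{condition}\label{con}
$OX\eqd X$ for every $n\times n$ orthogonal matrix $O$.
\end{condition}

Both designs of \cite{FDL} satisfy Condition \ref{con}. For the uniform orthonormal design this is the definition. The Gaussian design is $G\Sigma^{1/2}$, where $G$ has independent $N(0,1)$ entries and so $OG\eqd G$.

\subsection{Conventional p-values when $p=o(n)$}

\begin{theorem}[Marginal normality]\label{thm:valid}
Assume Condition \ref{con} and $p=o(n)$. Then the MLE exists with probability tending to one, and the following hold.
\begin{enumerate}
\item[(a)] The limit \eqref{eq:marg} holds for every deterministic sequence $j=j_n$. It also holds if $A_n$ is replaced by the information matrix evaluated at $\hb$.
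\item[(b)] If moreover $p\sqrt{\log p}=o(n)$, then, with $\Phi$ the standard normal distribution function,
\[
\max_{1\le j\le p}\ \sup_{x\in\R}\big|P(T_j\le x\mid X)-\Phi(x)\big|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

Both parts cover $p\asymp n^{\alpha}$ for every $0<\alpha<1$. Taking $\alpha=2/3$ disproves Theorems 2 and 3 of \cite{FDL}, whether they are read unconditionally or conditionally on the design.

\section{Joint nonuniformity in diverging dimensions}\label{sec:joint}

\subsection{The effect of nonlinearity}

Both $\tanh$ and $H$ shorten vectors, so by \eqref{eq:score} the vector $\htt$ must be longer than $s$. To see by how much, let $m=\tanh\htt$. Since $\operatorname{artanh}u\ge u+u^3/3$ on $[0,1)$, we have $\htt_i^{\,2}\ge m_i^2+\frac23m_i^4$. The Cauchy--Schwarz inequality and $\|m\|^2\ge\|Hm\|^2=S$ then give
\begin{equation}\label{eq:key}
W\ \ge\ \|m\|^2+\frac{2}{3n}\|m\|^4\ \ge\ S+\frac{2S^2}{3n}.
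\end{equation}
The resulting bound holds for every design and every response vector, trivially so when the MLE does not exist. Now $S$ has the same mean as $\chi^2_p$, and the extra term is of order $p^2/n$. It becomes comparable to the standard deviation $\sqrt{2p}$ of $\chi_p^2$ when $p\asymp n^{2/3}$.

\subsection{Main results}

We measure the error of the approximation $Z\approx N(0,I_p)$ on centered balls:
\[
\Delta_n=\sup_{x\in\R}\big|P(W\le x)-P(\chi^2_p\le x)\big| .
\]
Let $\Delta_n^{c}$ be the corresponding error over all convex Borel sets. A lower bound on $\Delta_n$ is also a lower bound on $\Delta_n^c$ and on the total variation distance.

\begin{theorem}[Joint breakdown for every design]\label{thm:joint}
Let $X$ be any design of full column rank, fixed or random. If $\liminf p/n^{2/3}>0$, then $\liminf\Delta_n>0$. If $p/n^{2/3}\to\infty$, then $\Delta_n\to1$.
\end{theorem}

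This is also a statement about p-values. When $X^TX=nI_p$, the statistic $W=\sum_jT_j^2$ is a function of the $p$ two-sided p-values $2\Phi(-|T_j|)$. Their joint law is then at total variation distance at least $\Delta_n$ from the uniform law on $[0,1]^p$. In this sense the early nonuniformity announced in \cite{FDL} does occur.

\begin{theorem}[Exact breakdown points]\label{thm:sharp}
Assume Condition \ref{con}.
\begin{enumerate}
\item[(a)] If $p=o(n)$, then $W=S+\{2+o_P(1)\}p^2/n$. If $p^{3/2}/n\to\lambda\in[0,\infty)$, then
\[
\frac{W-p}{\sqrt{2p}}\toD N(\sqrt2\lambda,1),\qquad
\lim\Delta_n=\lim\Delta_n^c=2\Phi(\lambda/\sqrt2)-1 .
\]
Each of $\Delta_n$ and $\Delta^c_n$ tends to zero if and only if $p=o(n^{2/3})$.
\item[(b)] For any deterministic sequence $j=j_n$, the limit \eqref{eq:marg} holds if and only if $p=o(n)$.
\end{enumerate}
\end{theorem}

These results locate the gap in \cite[Section A.2]{FDL}. There, spherical symmetry and \eqref{eq:marg} are taken to justify treating $Z$ as exactly $N(0,I_p)$, and a contradiction is drawn from a discrepancy of order $p^{3/2}/n$ in Euclidean length. But a spherical vector has asymptotically standard normal coordinates as soon as its length is $\sqrt p+o_P(\sqrt p)$, and $p^{3/2}/n=o(\sqrt p)$ whenever $p=o(n)$. For example, if $g\sim N(0,I_p)$, then $(1+p/n)g$ shows this discrepancy and still has the required marginal limits. By Theorem \ref{thm:sharp}(a), the MLE is inflated by the same factor to first order.

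\section{Numerical illustration}\label{sec:num}

We ran no simulations. The table evaluates the limits in Theorems \ref{thm:valid} and \ref{thm:sharp} for tests of nominal level $0.05$. The global test rejects when $W$ exceeds the upper $\chi^2_p$ quantile, and its limiting size is $\Phi\{\sqrt2\lambda-\Phi^{-1}(0.95)\}$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\lambda=\lim p^{3/2}/n$ & 0 & 0.25 & 0.5 & 1 & 2\\
\midrule
Size of the test of one coefficient & 0.05 & 0.05 & 0.05 & 0.05 & 0.05\\
Size of the global test & 0.05 & 0.10 & 0.17 & 0.41 & 0.88\\
Joint error $\Delta_n$ & 0 & 0.14 & 0.28 & 0.52 & 0.84\\
\bottomrule
\end{tabular}
\end{center}

The simulations in \cite{FDL} detect nonuniformity of a single p-value near $p=n^{2/3}$, but they do not conflict with Theorem \ref{thm:valid}. They all use $n=1000$, for which $n^{2/3}=n/10$. One sample size cannot distinguish a threshold in the exponent from an effect of the ratio $p/n$, and by Theorem \ref{thm:sharp}(b) the limit \eqref{eq:marg} does fail along $p/n=1/10$.

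\section{Discussions}\label{sec:disc}

Under the global null and Condition \ref{con}, logistic regression has two breakdown points. Nonlinearity lengthens the standardized MLE by a relative amount of order $p/n$. The length of a Gaussian vector has relative fluctuations of order $p^{-1/2}$, so the joint law is affected at $p\asymp n^{2/3}$. A single coordinate has relative fluctuations of order one and is affected only at $p\asymp n$.

Our positive results use both the global null and the rotational invariance of the design. They say nothing about nonzero signals or other generalized linear models. In general exponential families even one coordinate may require $p^2/n\to0$ \cite{Portnoy}. Our joint results use the true information $A_n$, as in \cite{FDL}, and we make no claim about the global Wald statistic with estimated information.

\appendix
\section{Proofs of main results}

The proof of Theorem \ref{thm:joint} is independent of the other two and can be read first. The other two use the following standard facts.
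\begin{enumerate}
\item[(F1)] Let $G$ be a $d\times p$ matrix of independent $N(0,1)$ entries and $x>0$. Its largest singular value exceeds $\sqrt d+\sqrt p+x$ with probability at most $e^{-x^2/2}$. If $d\ge p$, its smallest singular value is below $\sqrt d-\sqrt p-x$ with probability at most $e^{-x^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F2)] If $\omega$ is uniform on the unit sphere of $\R^d$, then $P(|\omega_1|>x)\le2e^{-dx^2/2}$ for $x>0$ \cite[Lemma 2.2]{Ball}.
\item[(F3)] For a fixed unit vector $v$, the Berry--Esseen theorem gives $\sup_x|P(v^T\eps\le x)-\Phi(x)|\le C\sum_i|v_i|^3\le C\|v\|_\infty$, with $C$ an absolute constant.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:valid}}

Parts 1--3 prove (a), which already disproves the statement in \cite{FDL}. Parts 4 and 5 prove (b).

\medskip\noindent
\textbf{Part 1: Symmetry.} This part does not use $p=o(n)$. Replacing $X$ by $OX$, with $O$ an independent Haar orthogonal matrix, preserves the law of $X$, fixes $A_n$ and turns $U$ into $OU$. So $U$ is uniform on the Stiefel manifold and independent of $(A_n,\eps)$. In particular, $L$ is distributed as the column space of an $n\times p$ standard Gaussian matrix $G$.

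Next, replacing $U$ by $UQ$, with $Q$ an independent Haar $p\times p$ orthogonal matrix, preserves the law of $U$ and does not change $L$. Hence for any $w\in L$ determined by $(L,\eps)$,
\begin{equation}\label{eq:sym}
U^Tw\eqd\|w\|\,\omega\quad\text{conditionally on }(L,\eps,A_n),
\end{equation}
where $\omega$ is an independent uniform point on the unit sphere of $\R^p$. Take $w=\htt$ in \eqref{eq:Z}. Since the unit vector $a_j$ depends only on $A_n$,
\begin{equation}\label{eq:rep}
Z\eqd\sqrt W\,\omega,\qquad T_j\eqd\sqrt W\,\omega_1,
\end{equation}
with our conventions applied to both sides when $W=\infty$.

\medskip\noindent
\textbf{Part 2: Locating the MLE.} Put $\delta=(p/n)^{1/4}\to0$ and $k=\lceil\delta n\rceil$. We first show that no vector of $L$ has much of its length on $k$ coordinates. This property of random subspaces goes back to Kashin \cite{Kashin}, and the union bound is the one familiar from compressed sensing \cite{CT}.

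Let $x^2=2\log\{n\binom nk\}\le2\log n+2k\log(en/k)=o(n)$. Apply (F1) to $G$ and to each of its $\binom nk$ submatrices with $k$ rows. For large $n$, with probability at least $1-2/n$, every $w\in L$ and every index set $I$ with $|I|\le k$ satisfy
\begin{equation}\label{eq:spread}
\Big(\sum_{i\in I}w_i^2\Big)^{1/2}\le\rho\|w\|,\qquad
\rho:=\frac{\sqrt k+\sqrt p+x}{\sqrt n-\sqrt p-x}\to0 .
\end{equation}
Let $r=\delta\sqrt n$ and $B=\{t\in L:\|t\|\le r\}$. By Markov's inequality, $P(\|s\|>r/2)\le4p/r^2=4\delta^2\to0$. We work on the event that \eqref{eq:spread} holds and $\|s\|\le r/2$, with $n$ so large that $\eta:=\delta+\rho\le1/2$. Note that $\eta\to0$.

Set $\psi(u)=u-\tanh u$, so that $0\le\psi'(u)=\tanh^2u\le\min(u^2,1)$. A vector $t\in B$ has at most $r^2/\delta\le k$ coordinates with $t_i^2>\delta$. Using \eqref{eq:spread} on these coordinates and $\psi'(t_i)\le\delta$ on the others gives
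\begin{equation}\label{eq:deriv}
\|\operatorname{diag}\{\psi'(t)\}\,w\|\le\eta\|w\|\qquad(t\in B,\ w\in L).
\end{equation}
Integrating along segments shows that $\psi$ is $\eta$-Lipschitz on the convex set $B$. Since $\psi(0)=0$, the map $t\mapsto s+H\psi(t)$ sends $B$ into itself, and it is a contraction. Its fixed point satisfies $t=s+t-H\tanh t$, which is \eqref{eq:score}. So the MLE exists and $\htt\in B$.

Write $h=\htt-s=H\psi(\htt)$. The Lipschitz bound gives
\begin{equation}\label{eq:h}
\|h-H\psi(s)\|\le\eta\|h\|,\qquad\text{and hence}\qquad\|h\|\le2\|\psi(s)\|\le2\eta\|s\| .
\end{equation}

\medskip\noindent
\textbf{Part 3: Asymptotic normality.} By \eqref{eq:h} and \eqref{eq:S}, $W/p\to1$ in probability. Writing $\omega$ as a normalized Gaussian vector shows that $\sqrt p\,\omega_1\toD N(0,1)$. Now \eqref{eq:rep} and Slutsky's lemma give \eqref{eq:marg}.

The information matrix at $\hb$ is $\widehat A_n=X^T\operatorname{diag}\{1-\psi'(\htt)\}X/4$. By \eqref{eq:deriv}, $(1-\eta)A_n\le\widehat A_n\le A_n$ in the positive semidefinite order. Thus $(\widehat A_n^{-1})_{jj}/(A_n^{-1})_{jj}$ lies between $1$ and $(1-\eta)^{-1}$, which completes (a).

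\medskip\noindent
\textbf{Part 4: The size of $h$.} Given $\eps$, the law of $s$ is invariant under orthogonal maps fixing $\eps$, and $s^T\eps=\|s\|^2=S$. Hence, jointly with $(S,\eps)$, we may represent $s$ as
\[
s=\frac Sn\,\eps+\Big(S-\frac{S^2}n\Big)^{1/2}\frac{g_\perp}{\|g_\perp\|},\qquad
g_\perp=g-\frac{g^T\eps}{n}\,\eps,
\]
where $g\sim N(0,I_n)$ is independent of $(S,\eps)$. In probability, $S/p\to1$, $S/n\to0$, $g^T\eps/n\to0$ and $\|g_\perp\|^2/n\to1$. It follows that $\sqrt{n/p}\,s=b_n\eps+c_ng$ with scalars $b_n=o_P(1)$ and $c_n=1+o_P(1)$. Minkowski's inequality and the law of large numbers yield
\begin{equation}\label{eq:mom}
\sum_is_i^4=\{3+o_P(1)\}\frac{p^2}{n},\qquad\sum_is_i^6=\{15+o_P(1)\}\frac{p^3}{n^2}.
\end{equation}
Since $|\psi(u)|\le|u|^3/3$, we conclude from \eqref{eq:h} that
\begin{equation}\label{eq:hsize}
\|h\|=O_P(p^{3/2}/n).
\end{equation}

\medskip\noindent
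\textbf{Part 5: Conditioning on the design.} Let $v_j=Ua_j$, which is a function of $X$. Since $U^Ts=U^T\eps$, we have $T_j=v_j^T\eps+a_j^TU^Th$. By Part 1, each $v_j$ is uniform on the unit sphere of $\R^n$. So (F2) and a union bound over $np$ entries give $\max_j\|v_j\|_\infty=O_P\{\sqrt{(\log n)/n}\}$. Similarly, \eqref{eq:sym} with $w=h$, (F2), a union bound over $j$ and \eqref{eq:hsize} give
\[
R:=\max_j|T_j-v_j^T\eps|=O_P\Big(\frac{p^{3/2}}n\sqrt{\frac{\log p}{p}}\Big)=o_P(1).
\]
For any $c>0$, (F3) now implies
\[
\max_j\sup_x\big|P(T_j\le x\mid X)-\Phi(x)\big|\le C\max_j\|v_j\|_\infty+c+P(R>c\mid X).
\]
The last term has expectation $P(R>c)\to0$. As $c$ is arbitrary, (b) follows.\qed

\subsection{Proof of Theorem \ref{thm:joint}}\label{app:joint}

Put $\lambda_n=p^{3/2}/n$, $S^*=(S-p)/\sqrt{2p}$ and $W^*=(W-p)/\sqrt{2p}$. By \eqref{eq:S}, $S^*$ has mean zero and variance at most one. By \eqref{eq:key} and \eqref{eq:S}, with probability tending to one,
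\begin{equation}\label{eq:shift}
W^*\ \ge\ S^*+\frac{\sqrt2}{3}\Big(\frac Sp\Big)^2\lambda_n\ \ge\ S^*+\frac{\lambda_n}3 .
\end{equation}
Recall that $(\chi^2_p-p)/\sqrt{2p}\toD N(0,1)$. If $\lambda_n\to\infty$, then $W^*\to\infty$ in probability, and so $\Delta_n\to1$.

Now let $\lambda_n\ge c>0$, and suppose that $\Delta_n\to0$ along a subsequence. Along it, $W^*\toD N(0,1)$. Since $S^*$ is centered and bounded in $L^2$, it converges in law along a further subsequence to some $V$ with $EV=0$. By \eqref{eq:shift}, $N(0,1)$ stochastically dominates $V+c/3$. Taking means gives $0\ge c/3$, a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

(a) Let $p=o(n)$. We have $W-S=2s^Th+\|h\|^2$ and $s^TH\psi(s)=s^T\psi(s)$. By \eqref{eq:h} and \eqref{eq:hsize}, with probability tending to one,
\[
|W-S-2s^T\psi(s)|\le2\eta\|s\|\|h\|+\|h\|^2\le4\eta\|s\|\|h\|=o_P(p^2/n).
\]
Also $0\le u^2-\psi'(u)=\psi(u)(u+\tanh u)\le2u^4/3$, so that $|\psi(u)-u^3/3|\le|u|^5$. Then \eqref{eq:mom} gives
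\[
2s^T\psi(s)=\frac23\sum_is_i^4+O\Big(\sum_is_i^6\Big)=\{2+o_P(1)\}\frac{p^2}n,
\]
which proves the expansion of $W$.

Since $L$ is uniformly distributed and $\|\eps\|^2=n$, we have $S\eqd n\sum_{i\le p}g_i^2/\|g\|^2$ with $g\sim N(0,I_n)$. The right side equals $\sum_{i\le p}g_i^2+O_P(p/\sqrt n)$, and $p/\sqrt n=o(\sqrt p)$. Hence $(S-p)/\sqrt{2p}\toD N(0,1)$. When $p^{3/2}/n\to\lambda$, the expansion now gives the stated limit law of $W$. Convergence to a continuous distribution function is uniform, so
\[
\Delta_n\to\sup_x|\Phi(x)-\Phi(x-\sqrt2\lambda)|=2\Phi(\lambda/\sqrt2)-1 .
\]

For a convex set $K$ and a unit vector $\omega$, the set $\{u\ge0:\sqrt u\,\omega\in K\}$ is an interval. A standard Gaussian vector has the representation \eqref{eq:rep} with $\chi^2_p$ in place of $W$. Conditioning on $\omega$ therefore gives
\[
\Delta_n\le\Delta_n^c\le\sup_{J\text{ an interval}}\big|P(W\in J)-P(\chi_p^2\in J)\big| .
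\]
The right side converges to the same supremum for $N(\sqrt2\lambda,1)$ and $N(0,1)$. The total variation distance between these two laws is attained on a half-line, so this limit is again $2\Phi(\lambda/\sqrt2)-1$. The final equivalence in (a) follows from the case $\lambda=0$ and from Theorem \ref{thm:joint} applied along subsequences.

\medskip
(b) Sufficiency is Theorem \ref{thm:valid}(a). Conversely, suppose that $p/n\ge\kappa>0$ along a subsequence. By \eqref{eq:key} and \eqref{eq:S}, $W/p\ge1+\kappa/2$ with probability tending to one along it. Then \eqref{eq:rep} gives, along the same subsequence,
\[
\limsup P(|T_j|\le1)\le2\Phi\{(1+\kappa/2)^{-1/2}\}-1<2\Phi(1)-1,
\]
so \eqref{eq:marg} fails.\qed

\end{document}
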